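# A SHORT PROOF THAT BOOLEAN OPTIMIZATION POLYTOPES ARE FACES OF CUT POLYTOPES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Buchheim and Rinaldi. Consider an unconstrained Boolean optimization problem with $n$ variables and $m$ binary operators, each depending on both of its arguments. The theorem says that, if no operator is an exclusive disjunction or an equivalence, then the associated polytope is isomorphic to a face of the cut polytope of a graph with at most $n+4m$ edges. Our proof reads each operator as a majority of three bits and makes three triangle inequalities tight. These equations define the face and also give the inverse of the isomorphism. No intermediate quadratic problem and no case distinction over the operators is needed.

The same argument removes the restriction on exclusive disjunctions and equivalences, at the price of four more edges for each of them.

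*Key words:* Boolean optimization, cut polytope, triangle inequality, majority function

*AMS subject classifications:* 90C57, 90C09, 52B12

## 1. Introduction

A weighted sum of Boolean formulae becomes a linear function once every subformula has a variable of its own. The difficulty of minimizing it then lies in the convex hull $P$ of the consistent assignments to these variables. Buchheim and Rinaldi [5, Theorem 4.2] proved that $P$ is isomorphic to a face of a cut polytope, provided that the formulae are built from proper binary operators other than exclusive disjunction and equivalence. For $n$ variables and $m$ operators, the graph has at most $n+4m$ edges. Cutting planes for the maximum cut problem can therefore be used for $P$.

Their proof extends their earlier work on polynomials [4] and passes through the polytope of an auxiliary quadratic instance. They first show that this polytope is isomorphic to a cut polytope, generalizing a result of De Simone [6]. They then intersect it with a subspace whose equations depend on the truth tables, and verify these equations operator by operator. Finally, a case analysis in two rounds shows that the intersection is a face.

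In this paper, we work in the cut polytope from the start and use two elementary observations. Each of the operators concerned is a majority of three bits. Moreover, the majority of three bits is the only bit that lies between any two of them, that is, the only bit that makes three triangle inequalities tight. The resulting equations define a face by their very form, and they can be solved for the auxiliary coordinates by two subtractions and one addition. The isomorphism is a coordinate projection.

We then admit exclusive disjunctions and equivalences. For this case, Corollary 4.3 of [5] represents $P$ as a *projection* of a face of a cut polytope, using at most $n+12m$ edges. We show that $P$ is isomorphic to a face, using at most $n+8m$ edges.

The ingredients have a history. The description of majority by betweenness is classical, see Birkhoff and Kiss [3], and writing Boolean operators as majorities is common in logic synthesis [1]. Enforcing an operator by a quadratic penalty goes back to Rosenberg [9]. For a conjunction, the slacks of our three inequalities add up to twice his penalty. Closest to our construction is the work of Whitfield, Faccin, and Biamonte [10] on ground states of spin systems. Up to an additive constant, their Hamiltonians (12) for non-conjunction are the positive combinations of the same three slacks. They obtain seven more operators by symmetry, and they handle exclusive disjunction with one extra spin, following earlier work cited there. They do not consider isomorphisms of polytopes.

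On the polyhedral side, Maksimenko [8] and Fiorini *et al.* [7, Theorem 6] show that 0/1-polytopes with efficiently recognizable vertices are projections of faces of cut or correlation polytopes of polynomial dimension. These statements give neither an isomorphism nor the bound $n+4m$. To reach the theorem of [5] from a penalty function, one still has to show that the projection is injective and to change to cut coordinates. Our contribution is the observation that the three triangle equations, read in cut coordinates, do all of this at once. The proofs below use none of the cited results.

## 2. The Problem

Let $I$ be an index set for $n$ Boolean variables. A *formula* is either a variable or an expression $g\circ h$, where $g$ and $h$ are formulae and $\circ:\{0,1\}^2\to\{0,1\}$ is a binary operator. Given formulae $f_k$ and real weights $w_k$ for $k\in K$, the problem is

$$\min\Big\{\sum_{k\in K} w_k f_k(t)\ \Big|\ t\in\{0,1\}^I\Big\}.$$

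We write $m$ for the total number of occurrences of operators in the $f_k$. As in [5], all operators are assumed to be *proper*, meaning that they depend on both arguments. Negations are absorbed into the operators.

For three bits, let $\operatorname{maj}$ denote the value taken by at least two of them. Every proper operator other than exclusive disjunction $\oplus$ and equivalence $\Leftrightarrow$ can be written as

$$a\circ b=\operatorname{maj}(p_0,p_1,p_2),\qquad p_0\in\{0,1\},\quad p_1\in\{a,1-a\},\quad p_2\in\{b,1-b\}. \tag{1}$$

Indeed, the six truth tables with exactly two ones are those of $a$, $\neg a$, $b$, $\neg b$, $a\oplus b$, and $a\Leftrightarrow b$. Hence $\circ$ takes some value $p_0$ in exactly three rows. Choose $p_1$ and $p_2$ so that both differ from $p_0$ in the fourth row. They then outvote $p_0$ in that row and in no other. For example, $a\wedge b=\operatorname{maj}(0,a,b)$ and $(a\Rightarrow b)=\operatorname{maj}(1,1-a,b)$.

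## 3. Triangle Inequalities and the Cut Polytope

Let $G=(V,E)$ be a simple graph with a distinguished node $z$. Every cut of $G$ is given by a *labeling* $x\in\{0,1\}^V$ with $x_z=0$, and its incidence vector $y\in\mathbb{R}^E$ has the entries $y_{uv}=|x_u-x_v|$. The *cut polytope* $\mathcal{C}(G)$ is the convex hull of these vectors. Turning valid inequalities into equations yields a face of $\mathcal{C}(G)$, and every face is the convex hull of the incidence vectors it contains. Two polytopes are *isomorphic* if there is an affine bijection between them.

A *literal* at a node $u$ is one of the expressions $x_u$ and $1-x_u$. In particular, the constants $0$ and $1$ are the literals at $z$. For literals $p$ and $q$ at adjacent nodes $u$ and $v$, define an affine function on $\mathbb{R}^E$ by

$$d(p,q)=\begin{cases}1-y_{uv}&\text{if exactly one of } p,q \text{ is negated,}\\ y_{uv}&\text{otherwise.}\end{cases}$$

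We also allow $u=v$, setting $y_{uu}=0$. The values $d(p,q)$ and $y_{uv}$ determine each other, and at the incidence vector of a cut we have $d(p,q)=|p-q|$.

Let $p$, $q$, $c$ be literals at pairwise adjacent or equal nodes. The *triangle inequality*

$$d(p,q)\le d(p,c)+d(q,c) \tag{2}$$

is valid for $\mathcal{C}(G)$, see also [2], and *a cut satisfies it with equality unless both $p$ and $q$ differ from $c$*. Indeed, the two sides agree if $c=p$ or $c=q$, and otherwise (2) reads $0\le 2$.

## 4. Direct Reduction to Maximum Cut

We first recall the polytope studied in [5]. We then prove the theorem of Buchheim and Rinaldi, and finally extend it to all proper operators.

### 4.1. The Model

The model has one coordinate for each variable (index set $I$), each intermediate subformula ($J$), and each objective term ($K$). A term that is a single variable needs no further coordinate, and repeated subformulae may share one. Thus $|J\cup K|\le m$. Put $N=I\cup J\cup K$.

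Each $s\in J\cup K$ comes with an operator $\circ_s$ and two operands $l(s),r(s)\in N\setminus\{s\}$, possibly equal, such that $f_s=f_{l(s)}\circ_s f_{r(s)}$. The polytope $P$ is the convex hull of the vectors $(f_s(t))_{s\in N}$ for $t\in\{0,1\}^I$. By the recursive definition of formulae,

$$P=\operatorname{conv}\big\{x\in\{0,1\}^N \mid x_s=x_{l(s)}\circ_s x_{r(s)}\ \text{ for all } s\in J\cup K\big\}.$$

### 4.2. Majority Case

**Theorem 4.1** (Buchheim and Rinaldi [5])**.** *If all operators are proper and different from $\oplus$ and $\Leftrightarrow$, then $P$ is isomorphic to a face of $\mathcal{C}(G)$ for a graph $G$ with at most $n+4m$ edges.*

*Proof:* Let $G$ have the node set $N\cup\{z\}$. Join $z$ to every node of $N$ and, for each $s\in J\cup K$, join any two distinct nodes among $l(s)$, $r(s)$, $s$. This gives at most $(n+m)+3m$ edges. The projection $\pi(y)=(y_{zs})_{s\in N}$ maps the incidence vector of a cut to its labeling $(x_s)_{s\in N}$.

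For $s\in J\cup K$, use (1) to write $x_{l(s)}\circ_s x_{r(s)}=\operatorname{maj}(p_0,p_1,p_2)$ with literals $p_0$, $p_1$, $p_2$ at $z$, $l(s)$, $r(s)$, respectively. Abbreviate $d_i=d(p_i,x_s)$ and $d_{ij}=d(p_i,p_j)$. By (2), the equations

$$d_{01}=d_0+d_1,\qquad d_{02}=d_0+d_2,\qquad d_{12}=d_1+d_2, \tag{3}$$

taken for all $s\in J\cup K$, define a face $F$ of $\mathcal{C}(G)$. A cut satisfies (3) if and only if no two of $p_0,p_1,p_2$ both differ from $x_s$, that is, if and only if $x_s=\operatorname{maj}(p_0,p_1,p_2)$. Hence $\pi(F)=P$.

For $y\in F$, the values $d_0$, $d_{01}$, $d_{02}$ belong to edges at $z$, so they are determined by $\pi(y)$. The equations (3) then give $d_1$, $d_2$, $d_{12}$ in turn, and thereby the entries of $y$ on all remaining edges. Thus $\pi$ is injective on $F$. □

**Example 4.1.** Take the clause $x_1\vee x_2\vee x_3$, which is also the first example in Section 4 of [5]. We have

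$$x_4=x_1\vee x_2=\operatorname{maj}(1,x_1,x_2),\qquad x_5=x_4\vee x_3=\operatorname{maj}(1,x_4,x_3).$$

The graph consists of five edges at $z$ and the triangles on $\{1,2,4\}$ and $\{3,4,5\}$, so it has $11=n+4m$ edges. Solving (3), we see that the point of $F$ above $x\in P$ is given by $y_{zs}=x_s$ and

$$\begin{aligned}
y_{14}&=x_4-x_1, &\quad y_{24}&=x_4-x_2, &\quad y_{12}&=2x_4-x_1-x_2,\\
y_{45}&=x_5-x_4, & y_{35}&=x_5-x_3, & y_{34}&=2x_5-x_3-x_4 .
\end{aligned}$$

### 4.3. General Case

The two remaining operators express parity conditions. Four bits have an odd sum exactly when they split three against one, so these conditions can be handled by one more node that records the majority.

**Theorem 4.2.** *Let all operators be proper, and let $m'$ of the $m$ occurrences be $\oplus$ or $\Leftrightarrow$. Then $P$ is isomorphic to a face of $\mathcal{C}(G)$ for a graph $G$ with at most $n+4m+4m'\le n+8m$ edges.*

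*Proof:* Let $L=\{s\in J\cup K\mid \circ_s\in\{\oplus,\Leftrightarrow\}\}$, so that $|L|\le m'$. Build the graph as before. For each $s\in L$, add a new node $s'$ adjacent to $z$, $l(s)$, $r(s)$, and $s$. This adds at most $4m'$ edges. We keep the projection $\pi(y)=(y_{zs})_{s\in N}$, and we keep the equations (3) for $s\in (J\cup K)\setminus L$.

For $s\in L$, let $p_0=x_z=0$, $p_1=x_{l(s)}$, and $p_2=x_{r(s)}$. Let $p_3=1-x_s$ if $\circ_s$ is $\oplus$, and $p_3=x_s$ otherwise. Then $x_s=x_{l(s)}\circ_s x_{r(s)}$ holds if and only if $p_0+p_1+p_2+p_3$ is odd. With $d_i=d(p_i,x_{s'})$ and $d_{ij}=d(p_i,p_j)$, impose

$$d_{ij}=d_i+d_j\qquad(0\le i<j\le 3), \tag{4}$$

$$d_0+d_1+d_2+d_3=1. \tag{5}$$

By (2), the equations (3) and (4) define a face of $\mathcal{C}(G)$. A cut satisfies (4) if and only if at most one $p_i$ differs from $x_{s'}$. The left hand side of (5) is therefore at most one on this face. Adding (5) thus defines a face $F$ of it, which is again a face of $\mathcal{C}(G)$.

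A cut satisfies (4) and (5) if and only if exactly one $p_i$ differs from $x_{s'}$. A value of $x_{s'}$ with this property exists if and only if $p_0+p_1+p_2+p_3$ is odd. Since the node $s'$ occurs only in the equations for $s$, these values can be chosen independently. Hence $\pi(F)=P$.

For $y\in F$ and $s\in L$, the values $d_{01}$, $d_{02}$, $d_{03}$ are determined by $\pi(y)$. By (4) and (5), their sum is $2d_0+1$, which determines $d_0$. Now (4) gives $d_j=d_{0j}-d_0$ for $j=1,2,3$, and then all $d_{ij}$. The edges belonging to the other operators are recovered from (3) as before. Thus $\pi$ is injective on $F$. □

## 5. Conclusion

The reduction of Buchheim and Rinaldi rests on the triangle inequality for three bits. For each proper operator other than exclusive disjunction and equivalence, three tight triangle inequalities enforce the operator and determine the auxiliary coordinates. For each of the two parity operators, one more node and four more edges suffice. In both cases, the variables of the model are coordinates of the cut polytope, so an inequality valid for $\mathcal{C}(G)$ becomes one valid for $P$ by the substitutions given in the proofs.
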